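\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mI}{\mathsf{I}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{On the Approximate Secrecy Capacity Region of Gaussian Multiple Access Channels with Nonatomic States and Causal CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strong secrecy over a Gaussian MIMO multiple access channel with $K$ senders, independent messages and an external eavesdropper. An i.i.d. additive state, with a nonatomic law and finite variance, is known exactly and causally to all senders. We determine the secrecy capacity region up to a gap that is bounded uniformly in the gains, the powers and the state law, without assuming degradedness. The approximating region is the ordinary multiple access region cut by one secrecy constraint on the sum rate. If the receiver and the eavesdropper have one antenna each, the gap summed over all senders is at most $2.5$ bits for every $K$, and at most $2$ bits for a Gaussian state. In general, let $d$ be the number of receive antennas, $\mu$ the rank of the joint channel matrix, $r=\max\{2,\mu/d\}$ and $L=\log(r/\log r)$. The gap is at most $d(L+5/2)$, and at most $d(L/2+2)$ for a Gaussian state. A new converse shows that, for every integer $r\ge2$, both bounds on the distance to this region are tight up to $O(d)$. For Gaussian states we also obtain an approximation with strictly causal state information.
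\end{abstract}

\section{Introduction}

The secrecy capacity of a memoryless channel with one sender was found in \cite{wyner,ck}. The Gaussian multiple access wiretap channel (MAWC) \cite{tekin} is much less well understood. For almost all gains, two single-antenna senders have $2/3$ secure degrees of freedom in total \cite{xie}, and constant-gap results have been obtained for certain ranges of gains \cite{fritschek}. Wiese and Boche \cite{wiese} gave achievable regions for two senders who share randomness hidden from the eavesdropper.

Channel state information (CSI) provides a further resource. A single sender can turn causal CSI into a secret key \cite{chia,han}. For the degraded scalar Gaussian channel with one sender and noncausal CSI, El-Halabi, Liu, Georghiades and Shamai \cite{halabi} found the secrecy capacity to within half a bit. Without an eavesdropper, Lapidoth and Steinberg \cite{ls} showed that senders with a common state gain by describing it cooperatively to the receiver. Chen, Oechtering, Skoglund and Luo \cite{chen} extracted a key from this description and obtained an inner bound for the discrete state-dependent MAWC (SD-MAWC). Their long version \cite{chenlong} adds an outer bound and leaves the capacity region for independent messages open.

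This paper gives an approximate solution of the Gaussian version of that problem, for all gains, all numbers of senders and antennas, and all nonatomic state laws with finite variance. Up to a bounded gap, secrecy adds just one inequality to the ordinary multiple access region. That inequality would remain valid even if the senders were merged into one terminal knowing the states in advance. The gap grows logarithmically with the rank of the channel per receive antenna. We prove that this growth is unavoidable, and that its coefficient is twice as large for general states as for Gaussian states. To our knowledge, no approximation uniform in the gains was known for this model. Our results use exact knowledge of a real-valued state, and they do not settle the finite-alphabet problem.

The scheme builds on several known ideas. The block Markov structure comes from \cite{ls,chen}, the use of shared randomness from \cite{wiese}, and artificial noise from \cite{goel}. The choice of a noisy copy of the output as an auxiliary variable follows \cite{halabi}. We also use lattice precoding \cite{esz}, with a quantizer whose error is exactly Gaussian \cite{wilson,hegazy}. The new step is to hide weak private codewords under a shared Gaussian signal that also moves the interference onto a lattice. Messages and keys can then both be sent at nearly their maximal rates in the same channel uses.

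Section II defines the model and Section III states the results. Section IV describes the coding scheme. Section V gives examples, including the channels with the largest gap. The remaining proofs are in the appendices.

\section{Notations and Definitions}

Logarithms are to base 2 and rates are per real vector channel use. Boldface denotes sequences in time, and $[K]=\{1,\dots,K\}$. For $J\subseteq[K]$ we write $U_J=(U_j)_{j\in J}$ for random variables and $R_J=\sum_{j\in J}R_j$ for rates. Further, $U=U_{[K]}$ and $R_\Sigma=R_{[K]}$. Differential entropy is $h(\cdot)$, and $\preceq$ is the positive semidefinite order.

\begin{definition}\label{def:channel}
A Gaussian SD-MAWC has real vector inputs $X_1,\dots,X_K$ and outputs
\begin{align*}
Y=\sum_{j=1}^K\mH_jX_j+\mH_0S+N\in\mathbb{R}^d,\qquad
Z=\sum_{j=1}^K\mG_jX_j+\mG_0S+N'\in\mathbb{R}^{d'}
\end{align*}
at the receiver and the eavesdropper. The matrices are arbitrary, fixed and publicly known. The noises $N,N'$ are standard Gaussian vectors. The state $S$ is a real random vector with $\E\|S\|^2<\infty$ that is \emph{nonatomic}, i.e., $\Pr\{S=s\}=0$ for all $s$. The variables $S,N,N'$ are independent, and i.i.d. over time.
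\end{definition}

Let $X$ be the stacked input, $\mH=[\mH_1\cdots\mH_K]$ and $\mG=[\mG_1\cdots\mG_K]$. Put
\begin{align*}
\mC=\begin{bmatrix}\mH\\ \mG\end{bmatrix},\qquad \mu=\operatorname{rank}\mC,\qquad r=\max\{2,\mu/d\},\qquad L=\log\frac{r}{\log r}.
\end{align*}
Note that $r=2$ whenever $d'\le d$, and also whenever there are two single-antenna senders.

\begin{definition}
In a code of length $n$, Sender $j$ has a message $M_j$, uniform on $[2^{nR_j}]$, and private randomness. All of these are mutually independent and independent of the states. The input $X_{ji}$ is a function of $M_j$, the private randomness, and $S^{i-1}$ (strictly causal CSI), $S^i$ (causal CSI) or $S^n$ (noncausal CSI). It satisfies $\frac1n\sum_i\E\|X_{ji}\|^2\le P_j$, where $P_j>0$. The decoder estimates $M=M_{[K]}$ from $\bs Y$ alone.
\end{definition}

\begin{definition}
A rate tuple is achievable if there are codes whose average error probability and leakage $I(M;\bs Z)$ tend to zero. The closures of the achievable sets for the three kinds of CSI are $\mathcal{C}^{sc}\subseteq\mathcal{C}^{c}\subseteq\mathcal{C}^{nc}$. The gap between an outer bound $\mathcal{O}$ and a capacity region $\mathcal{C}$ is
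\begin{align*}
\gap(\mathcal{O},\mathcal{C})=\max_{R\in\mathcal{O}}\ \min_{R'\in\mathcal{C}}\ \sum_{j=1}^K|R_j-R'_j|.
\end{align*}
\end{definition}
Since achievable rates can be lowered, the minimum may be restricted to $R'\le R$.

\section{Main Results}

Let $\mD=\operatorname{diag}(\mD_1,\dots,\mD_K)$ range over block diagonal covariance matrices with $\operatorname{tr}\mD_j\le P_j$. Define
\begin{align*}
f_{\mD}(J)=\frac12\log\det\Big(\mI+\sum_{j\in J}\mH_j\mD_j\mH_j^T\Big),\qquad
\Gamma=\sup I(X,S;Y|Z),
\end{align*}
where the supremum is over all $P_{X|S}$ with $\E\|X_j\|^2\le P_j$ for each $j$. The quantity $\Gamma$ is the secret-key upper bound of \cite{khisti} for one terminal controlling all inputs. For a Gaussian state it is the maximum of $\frac12\log\det\Cov(Y|Z)$ over jointly Gaussian $(X,S)$, because Gaussian laws maximize conditional entropy for a given covariance. Let
\begin{align*}
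\mathcal{O}=\bigcup_{\mD}\left\{R\ge0:\
\begin{aligned}
R_J&\le f_{\mD}(J)\quad\text{for all }J\subseteq[K];\\
R_\Sigma&\le\Gamma
\end{aligned}\right\}.
\end{align*}
For a Gaussian state with covariance $\mK_S$, put $\Sigma_0=\mI+\mH_0\mK_S\mH_0^T$ and
\begin{align*}
\mathcal{O}^{sc}=\mathcal{O}\cap\{R_\Sigma\le C_0\},\qquad
C_0=\max_{\mK}\frac12\log\frac{\det(\Sigma_0+\mH\mK\mH^T)}{\det\Sigma_0}.
\end{align*}
Here $\mK$ ranges over all covariance matrices of $X$ that meet the power constraints.

\begin{theorem}\label{th:main}
Every channel of Definition \ref{def:channel} satisfies $\mathcal{C}^{c}\subseteq\mathcal{C}^{nc}\subseteq\mathcal{O}$, and the following hold.
\begin{enumerate}
\item We have $\gap(\mathcal{O},\mathcal{C}^{c})\le d(L+5/2)$. If $r=2$, the gap is at most $5d/2$.
\item If the state is Gaussian, then $\gap(\mathcal{O},\mathcal{C}^{c})\le d(L/2+2)$. If also $r=2$, the gap is at most $2d$.
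\item If the state is Gaussian, then $\mathcal{C}^{sc}\subseteq\mathcal{O}^{sc}$ and $\gap(\mathcal{O}^{sc},\mathcal{C}^{sc})\le d(L/2+3)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. No coding scheme can remove the terms involving $L$.

\begin{theorem}\label{th:sharp}
Let $d\ge1$ and $r\ge2$ be integers.
\begin{enumerate}
\item Some channel of Definition \ref{def:channel} with $\mu=rd$ has $\gap(\mathcal{O},\mathcal{C}^{nc})\ge d(L-6)$.
\item Some such channel with a Gaussian state has $\mathcal{O}^{sc}=\mathcal{O}$ and $\gap(\mathcal{O},\mathcal{C}^{nc})\ge d(L/2-3)$.
\end{enumerate}
\end{theorem}

These lower bounds apply a fortiori to $\mathcal{C}^c$ and $\mathcal{C}^{sc}$. The worst-case gap per receive antenna is therefore $L+O(1)$ for general states and $L/2+O(1)$ for Gaussian states. The proof is in Appendix \ref{app:sharp}.

Achievability in Theorem \ref{th:main} rests on the following inner bound.

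\begin{proposition}\label{pr:inner}
Consider a channel of Definition \ref{def:channel}. Let $Q,\bar X,U_1,\dots,U_K$ be real random vectors and let $V$ be countably valued. Assume that $Q$ is independent of $S$, that $H(V|Q)<\infty$, and that $U_1,\dots,U_K,(S,Q,V,\bar X)$ are mutually independent. Let the inputs $X_j=\bar X_j+U_j$ meet the power constraints. Then $\mathcal{C}^c$ contains every $R\ge0$ with
\begin{align}
R_J&\le I(U_J;Y|U_{J^c},Q,V)\quad\text{for all }J\subseteq[K],\label{eq:inJ}\\
R_\Sigma&\le I(Q,U,V;Y)-\max\{H(V|Q),\,I(Q,U,V;Z)\}.\label{eq:inS}
\end{align}
If $(Q,\bar X)$ is independent of $S$, these rates are in $\mathcal{C}^{sc}$.
\end{proposition}

Here $U_j$ is the private codeword of Sender $j$, and $\bar X$ is a signal known to all senders. The variable $V$ describes the effect of $\bar X$ and $S$ on the receiver. The cooperative codeword $Q$ carries this description in the next block. For two senders and constant $V$, the bound has the form of Case 3 in \cite[Theorem 3.1]{wiese}.

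\section{Coding Scheme for Proposition \ref{pr:inner}}\label{sec:scheme}

Transmission takes place in frames, each consisting of $B+1$ blocks. Within a frame we use the block Markov code of \cite{ls}, with no wiretap coding. After the frame, each sender hashes its own codeword indices together with the sequence $\bs V$. The result is its one-time pad for the next frame. In \cite{chen} the key is computed from the state description alone. Including the codeword indices lets one condition on the total equivocation protect all senders.

By scaling and closure, we may assume that $R_\Sigma>0$, that \eqref{eq:inS} is strict, and that \eqref{eq:inJ} is strict whenever $R_J>0$. We ignore the rounding of codebook sizes.

\emph{Shared Randomness:} In one initial channel use, all senders transmit zero. Call its state $S_0$ and the eavesdropper's output $Z_0$. Since $S_0$ is nonatomic, some function of it is uniform on $[0,1]$. Splitting the binary digits gives independent uniform variables $\Omega_1,\Omega_2,\dots$, and
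\begin{align*}
\sum_l I(\Omega_l;Z_0)\le I(S_0;Z_0)<\infty.
\end{align*}
For any $\epsilon>0$, one of them, say $\Omega$, thus has $I(\Omega;Z_0)\le\epsilon$. The rest of the code uses $S_0$ only through $\Omega$, so the later outputs $\bs Z$ satisfy $I(M;Z_0,\bs Z)\le I(M;\bs Z)+\epsilon$. We may therefore disregard $Z_0$. Splitting $\Omega$ again gives the senders a fresh shared uniform variable for each later channel use. This is the only use of nonatomicity.

\emph{Finite Alphabets:} Let $\hat Q,\hat U_j,\hat V$ be finite quantizations of $Q,U_j,V$ along refining partitions that generate the Borel sets. The right side of \eqref{eq:inJ} equals $I(U_J;Y,U_{J^c},Q,V)$. This quantity and $I(Q,U,V;Y)$ are the limits of their quantized versions. Quantization cannot increase $I(Q,U,V;Z)$. For fixed $\hat V$, the entropy $H(\hat V|\hat Q)$ decreases to $H(\hat V|Q)\le H(V|Q)$. Hence some quantization preserves all the strict inequalities.

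To send symbols $(\hat q,\hat u)$, the senders use their shared randomness to draw $(\bar X,\hat V)$ from its conditional law given $\hat q$ and the current state. Sender $j$ draws $U_j$ given $\hat u_j$ and transmits $\bar X_j+U_j$. If $(Q,\bar X)$ is independent of $S$, they draw $\bar X$ given $\hat q$ alone, and draw $\hat V$ once the state is known. Strictly causal CSI then suffices. In both cases we obtain a memoryless channel from $(\hat Q,\hat U)$ to $(\hat V,Y,Z)$, and all senders learn $\hat V$.

We now drop the hats. Appending to $V$ an independent finite variable, drawn from the shared randomness, raises $H(V|Q)$ by any desired amount. It changes none of the mutual informations in \eqref{eq:inJ} and \eqref{eq:inS}. We may thus assume that
\begin{align}
I(Q,U,V;Z)<H(V|Q)<I(Q,U,V;Y)-R_\Sigma.\label{eq:window}
\end{align}
Since $H(V|Q)=H(V|Q,U)$, the chain rule gives
\begin{align*}
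I(Q,U,V;Y)-H(V|Q)=I(Q,U;Y)-H(V|Q,U,Y)=I(Q,U;Y,V)-H(V|Y).
\end{align*}
So $I(Q,U;Y)>0$, and we can choose $R_0$ with
\begin{align}
R_0>H(V|Y),\qquad R_0+R_\Sigma<I(Q,U;Y,V).\label{eq:R0}
\end{align}

\emph{Codebook Generation:} For each block $b\in[B]$ and each $t\in[2^{nR_0}]$, draw $\bs q_b(t)$ from $P_Q^n$. For each $b,t,j$ and $w\in[2^{nR_j}]$, draw $\bs u_{j,b}(t,w)$ from $P_{U_j}^n$. Assign every sequence in $\mathcal{V}^n$ a uniform bin index in $[2^{nR_0}]$. Block $B+1$ has length $\tilde n=\lceil 2nR_0/I(Q,U;Y)\rceil$ and one codeword, drawn from $P_{QU}^{\tilde n}$, for each $t$. All draws are independent.

\emph{Encoding:} In a frame, Sender $j$ conveys a uniform index $W_j=(W_{j,1},\dots,W_{j,B})\in[2^{nR_j}]^B$. Set $T_1=1$. In block $b\le B$ the senders use $\bs q_b(T_b)$ and $\bs u_{j,b}(T_b,W_{j,b})$. They obtain $\bs V_b$ and let $T_{b+1}$ be its bin index. In block $B+1$ they jointly send $T_{B+1}$.

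\emph{Backward Decoding:} The receiver uses joint typicality, after a sufficiently fine quantization of $Y$. It first decodes $T_{B+1}$. For $b=B,\dots,1$, it recovers $\bs V_b$ from $(T_{b+1},\bs Y_b)$, and then $T_b$ and all $W_{j,b}$ from $(\bs Y_b,\bs V_b)$.

The codebook of block $b$ is independent of the indices used in that block. Averaged over codebooks, the symbols $(Q,U,V,X,Y,Z)$ of a block are therefore i.i.d. The last block is decoded reliably because its rate is below $I(Q,U;Y)$. The first inequality in \eqref{eq:R0} is the Slepian--Wolf condition for $\bs V_b$. By the packing lemma \cite{egk}, the second inequality excludes a wrong $T_b$. Likewise, \eqref{eq:inJ} excludes a correct $T_b$ with wrong indices exactly in $J$. The error probability of a frame thus tends to zero for fixed $B$.

\emph{Key Generation and Encryption:} Let $\bs V=(\bs V_1,\dots,\bs V_B)$, and identify the range of $W_j$ with a cyclic group. After each frame, Sender $j$ and the receiver compute an element $\kappa_j=\phi_j(W_j,\bs V)$ of this group. We use $m$ frames with the same codebooks. In the first frame, $W_j$ is a uniform dummy. In frame $l\ge2$,
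\begin{align*}
W_j^{(l)}=M_j^{(l)}\oplus\kappa_j^{(l-1)},
\end{align*}
where $M_j^{(l)}$ is a part of the message. The rate of Sender $j$ tends to $R_j$ as $n$, and then $B$ and $m$, grow. Appendix \ref{app:security} selects the codebooks and the maps $\phi_j$ and proves strong secrecy.

\section{Examples and Applications}

Theorem \ref{th:main} shows that knowing future states is worth at most $d(L+5/2)$ bits in total. For $K=1$, it gives the secrecy capacity of every channel of Definition \ref{def:channel} with causal CSI to within that amount. Its proof also covers atomic states, including a constant one, if the senders share a secret uniform real number beforehand.

\begin{example}
Let $K=2$, let all signals be scalar, and let $S\sim\mathcal{N}(0,P_0)$ with $P_0>0$:
\begin{align*}
Y=h_1X_1+h_2X_2+h_0S+N,\qquad Z=g_1X_1+g_2X_2+g_0S+N'.
\end{align*}
Put $v=(h_j\sqrt{P_j})_{j=0}^2$ and $w=(g_j\sqrt{P_j})_{j=0}^2$. Independent Gaussian inputs give $I(X,S;Y|Z)=\Gamma_0$, where
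\begin{align*}
\Gamma_0=\frac12\log\Big(1+\|v\|^2-\frac{\langle v,w\rangle^2}{1+\|w\|^2}\Big).
\end{align*}
Every admissible covariance of $(S,X_1,X_2)$ is at most $3\operatorname{diag}(P_0,P_1,P_2)$, so $\Gamma_0\le\Gamma\le\Gamma_0+\frac12\log3$. By Theorem \ref{th:main}, $\mathcal{C}^c$ is within two bits in total of the region
\begin{align*}
R_j\le\tfrac12\log(1+h_j^2P_j),\quad j=1,2,\qquad
R_1+R_2\le\min\big\{\tfrac12\log(1+h_1^2P_1+h_2^2P_2),\,\Gamma\big\}.
\end{align*}
Suppose that $h_1g_2\ne h_2g_1$ and $P_1=P_2=P\to\infty$. The secrecy sum capacity is then $\frac12\log P+O(1)$ for every $P_0>0$. For $P_0=0$ it is at most $\frac13\log P+o(\log P)$ for almost all gains \cite{xie}. Nonatomicity therefore cannot be omitted from Theorem \ref{th:main}.
\end{example}

\begin{example}\label{ex:ladder}
Take $r\ge2$ single-antenna senders and $d=1$. The state consists of a standard Gaussian variable, which affects neither output, and $\sigma=(\sigma_1,\dots,\sigma_{r-1})$. In the \emph{Gaussian case}, $\sigma=0$ and $k=0$. In the \emph{binary case}, the $\sigma_j$ are independent uniform signs and $k=r-1$. For $\rho>1$ and $\omega>0$, let
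\begin{align*}
Y&=\sum_{j\le r}X_j+\omega\sum_{j<r}2^j\sigma_j+N,\\
Z_j&=X_j+\rho^{j/2}\sigma_j+N_j',&P_j&=\rho^j\quad(j<r),\\
Z_r&=\lambda X_r+N_r',&P_r&=4^k\rho^r,\quad \lambda^2P_r=4^k-1.
\end{align*}
Here $\mu=r$. If $\omega$ is large enough in terms of $\rho$ and $r$, then $\mathcal{O}$ contains the point
\begin{align}
R_j=\tfrac12\log\rho\quad(j<r),\qquad R_r=\tfrac12\log\rho+k.\label{eq:point}
\end{align}
For large $\rho$, the distance from this point to $\mathcal{C}^{nc}$ is at least $L/2-3$ in the Gaussian case and at least $L-6$ in the binary case.
\end{example}

The proof is in Appendix \ref{app:sharp}. Intuitively, each sender occupies its own range of signal levels. If its message uses a fraction $\varepsilon$ of its power, hiding the message costs a rate of order $\varepsilon$, and these costs add over the senders. In the binary case almost all the power is needed to hide $\sigma$ from the eavesdropper. Little remains for hiding the messages, and the cost rises to order $\sqrt\varepsilon$.

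\appendices

\section{Security Analysis of Section \ref{sec:scheme}}\label{app:security}

Consider one frame. Let $\bar n=nB$, let $\bs Z$ be the eavesdropper's output in the first $B$ blocks, and let $\hat Z=(\bs Z,T_{B+1})$. The output of the last block depends on the rest of the frame only through $T_{B+1}$. It therefore suffices to protect the keys against $\hat Z$. By \eqref{eq:window},
\begin{align*}
6\gamma:=H(V|Q)-I(Q,U,V;Z)>0.
\end{align*}
Fix $B\ge R_0/\gamma$. Below, $p(\cdot|\cdot)$ denotes conditional probabilities under the code in use.

\begin{lemma}\label{le:spectrum}
There are $\tau>0$ and a sequence of codebooks with vanishing error probability, with expected powers at most $P_j+o(1)$, and such that for large $n$
\begin{align}
\Pr\big\{p(W_J,\bs V|\hat Z)>2^{-\bar n(R_J+\gamma)}\text{ for some }J\subseteq[K]\big\}\le2^{-\tau n}.\label{eq:spectrum}
\end{align}
\end{lemma}

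\begin{proof}
Let $\iota(q,u,v,z)$ be the density of $P_{Z|QUV}$ with respect to $P_Z$. For fixed codebooks, let $\psi$ be the density of the law of $\bs Z$ with respect to $P_Z^{\bar n}$. The codewords of each block are determined by $W$ and the earlier blocks of $\bs V$. Bayes' rule gives
\begin{align}
-\log p(W,\bs V|\bs Z)=\bar nR_\Sigma+\sum_{i=1}^{\bar n}\xi_i+\log\psi(\bs Z),\label{eq:bayes}
\end{align}
where $\xi_i=-\log P_{V|Q}(V_i|Q_i)-\log\iota(Q_i,U_i,V_i,Z_i)$.

Averaged over codebooks, the $\xi_i$ are i.i.d. within each block and have mean $6\gamma$. They are bounded below, because $\iota\le1/P_{QUV}(q,u,v)$. By the Chernoff bound in each block, $\sum_i\xi_i\ge5\bar n\gamma$ except with exponentially small probability. Also, $\Pr\{\psi(\bs Z)\le2^{-\bar n\gamma}\}\le2^{-\bar n\gamma}$. Outside these events, \eqref{eq:bayes} is at least $\bar n(R_\Sigma+4\gamma)$.

Since $T_{B+1}$ is a function of $\bs V$,
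\begin{align*}
p(W_J,\bs V|\hat Z)=\frac{p(W,\bs V|\bs Z)}{p(W_{J^c}|W_J,\bs V,\bs Z)\;p(T_{B+1}|\bs Z)}.
\end{align*}
If a variable $A$ takes at most $a$ values, then $\Pr\{p(A|A')\le\delta/a\}\le\delta$ for any $A'$. Except with probability $2\cdot2^{-\bar n\gamma}$, the two factors in the denominator are thus at least $2^{-\bar n(R_{J^c}+\gamma)}$ and $2^{-nR_0-\bar n\gamma}\ge2^{-2\bar n\gamma}$. The probability in \eqref{eq:spectrum}, averaged over codebooks, is therefore exponentially small.

By Markov's inequality, the random codebooks satisfy \eqref{eq:spectrum} for some $\tau>0$, and have vanishing error probability, with probability tending to one. The same holds for the powers, since the empirical power converges in $L^1$ to $\E\|X_j\|^2$.
\end{proof}

Fix these codebooks. Appending $o(n)$ silent channel uses restores the power constraints and leaks nothing. The next lemma is a form of distributed leftover hashing, cf. \cite{wull}.

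\begin{lemma}\label{le:hash}
There are maps $\phi_j$ such that $\delta_n:=\bar nR_\Sigma-H(\kappa_1,\dots,\kappa_K|\hat Z)\to0$.
\end{lemma}

\begin{proof}
Let the $\phi_j$ be independent uniformly random functions. For two values $(w,\bs v)$ and $(w',\bs v')$, let $J=\{j:(w_j,\bs v)=(w_j',\bs v')\}$. They produce the same key tuple with probability $2^{-\bar nR_{J^c}}$. Jensen's inequality over the choice of the maps gives
\begin{align*}
\E_\phi\delta_n=\E\log\big(2^{\bar nR_\Sigma}p(\kappa|\hat Z)\big)
\le\E\log\Big(1+\sum_{J\ne\emptyset}2^{\bar nR_J}p(W_J,\bs V|\hat Z)\Big).
\end{align*}
By \eqref{eq:spectrum}, the right side is at most $\log(1+2^{K-\bar n\gamma})+2^{-\tau n}(K+\bar nR_\Sigma)$, which tends to zero.
\end{proof}

Now consider all $m$ frames. The messages are uniform, so $W^{(l)}$ is uniform and independent of the earlier frames. The frame variables $(W^{(l)},\bs V^{(l)},\hat Z^{(l)})$ are thus i.i.d. The messages $M^{(l+1)},\dots,M^{(m)}$ are functions of the variables of frames $l,\dots,m$. Given those variables, $M^{(l)}$ and $\kappa^{(l-1)}$ determine each other. Consequently,
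\begin{align*}
H\big(M^{(l)}\big|M^{(l+1)},\dots,M^{(m)},\hat Z^{(1)},\dots,\hat Z^{(m)}\big)\ge H\big(\kappa^{(l-1)}\big|\hat Z^{(l-1)}\big)=\bar nR_\Sigma-\delta_n.
\end{align*}
Summing over $l\ge2$ bounds the leakage by $(m-1)\delta_n\to0$. This proves Proposition \ref{pr:inner}.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We repeatedly use $I(X,S;Y|Z)=h(Y|Z)-h(N)$. A Gaussian state may be assumed to have mean zero.

\subsubsection*{Step 1 (Outer bounds)}
Given $\bs S$, the inputs of different senders are independent, even with noncausal CSI. Let $\mD_j=\frac1n\sum_i\E\Cov(X_{ji}|\bs S)$. Fano's inequality, the Gaussian entropy bound and concavity of $\log\det$ give
\begin{align*}
nR_J-o(n)\le I(M_J;\bs Y|\bs X_{J^c},\bs S)\le\sum_i\Big[h\Big(\sum_{j\in J}\mH_jX_{ji}+N_i\Big|\bs S\Big)-h(N)\Big]\le nf_{\mD}(J).
\end{align*}
Fano's inequality and secrecy give
\begin{align*}
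nR_\Sigma-o(n)\le I(M;\bs Y|\bs Z)\le\sum_i\big[h(Y_i|Z_i)-h(N)\big]\le n\Gamma,
\end{align*}
where the last step introduces a uniform time index and removes the conditioning on it. The set of matrices $\mD$ is compact, so $\mathcal{C}^{nc}\subseteq\mathcal{O}$. With strictly causal CSI, $(S_i,N_i)$ is independent of $(M,Y^{i-1},X_i)$. For a Gaussian state this yields $I(M;\bs Y)\le\sum_i[h(Y_i)-h(\mH_0S+N)]\le nC_0$. Hence $\mathcal{C}^{sc}\subseteq\mathcal{O}^{sc}$.

\subsubsection*{Step 2 (Two lemmas)}
Let $\Gamma(t)$ be the value of $\Gamma$ when the powers are $tP_j$.

\begin{lemma}\label{le:power}
For $0<t<1$ we have $\Gamma(t)\ge\Gamma-\frac\mu2\log\frac1t$. For a Gaussian state, also $\Gamma(t)\ge\Gamma-\frac d2\log\frac1t$.
\end{lemma}

\begin{proof}
Let $X$ be admissible, and let $G\sim\mathcal{N}(0,\E XX^T)$ be independent of everything else. Put
\begin{align*}
A=(1-t)X+\sqrt{t(1-t)}\,G,\qquad X^\circ=X-A.
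\end{align*}
Then $\E\|X_j^\circ\|^2=t\,\E\|X_j\|^2$. The outputs $Y^\circ,Z^\circ$ for the input $X^\circ$ satisfy
\begin{align*}
h(Y^\circ|Z^\circ)\ge h(Y^\circ|Z^\circ,\mC A)=h(Y|Z)-I(\mC A;Y|Z)\ge h(Y|Z)-I(\mC A;X).
\end{align*}
The channel from $X$ to $\mC A$ is Gaussian, has at most $\mu$ dimensions, and has signal-to-noise ratio $(1-t)/t$ in each. So $I(\mC A;X)\le\frac\mu2\log\frac1t$.

For a Gaussian state, let $\mK^*$ be an optimal covariance of $(X,S)$. The covariance $t\mK^*+(1-t)\operatorname{diag}(0,\mK_S)$ is admissible for $\Gamma(t)$ and is at least $t\mK^*$. Schur complements are monotone and homogeneous. The new $\Cov(Y|Z)$ is therefore at least $t$ times the old one.
\end{proof}

The second lemma uses the quantizer of \cite{wilson,hegazy}.

\begin{lemma}\label{le:quant}
Let $F\sim\mathcal{N}(0,\Sigma_F)$ in $\mathbb{R}^d$, with $\Sigma_F$ nonsingular, be independent of $(T,\Xi)$, where $T\in\mathbb{R}^d$ has a finite second moment. There are a vector $\Lambda$, generated randomly from $F$ alone, a vector $\Theta$ and a variable $V\in\mathbb{Z}^d$ with the following properties.
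\begin{enumerate}
\item $(\Lambda,\Theta)$ is independent of $(T,\Xi)$.
\item $(\Lambda,\Theta,V)$ and $(\Lambda,T+F)$ determine each other.
\item $I(\Lambda;F)=\gamma_0d$, where $\gamma_0<0.521$ is an absolute constant.
\item $H(V|\Lambda,\Theta,Q_0)\le h(T+F|Q_0)-h(F)+\gamma_0d$ for every function $Q_0$ of $\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\Sigma_F$, with eigenvalues $\tau_k^2$. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb{R}^3$. A coordinate of a uniform point on the unit sphere of $\mathbb{R}^3$ is uniform on $[-1,1]$. Hence $\chi$ times an independent uniform variable on $[-1,1]$ is standard Gaussian. We can thus couple $F$ with $\Lambda_k=2\tau_k\chi_k$, for independent copies $\chi_k$, so that $F$ given $\Lambda$ is uniform on the centered box with sides $\Lambda_k$. Generate $\Lambda$ from its conditional law given $F$. Then
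\begin{align*}
\frac1dI(\Lambda;F)=\frac12\log(2\pi e)-\E\log(2\chi)=\frac12\log\big(\pi e^{\gamma_E-1}\big)<0.521,
\end{align*}
where $\gamma_E$ is Euler's constant and we used $\E\ln\chi=1-(\gamma_E+\ln2)/2$.

Write $T_k+F_k=\Theta_k+\Lambda_kV_k$ with $0\le\Theta_k<\Lambda_k$ and $V_k\in\mathbb{Z}$. This gives 2). Given $(\Lambda,T,\Xi)$, the vector $\Theta$ is uniform on $\prod_k[0,\Lambda_k)$, which gives 1). Given $(\Lambda,Q_0)$, the probability of $V=v$ given $\Theta=\theta$ is $\prod_k\Lambda_k$ times the density of $T+F$ at $(\theta_k+\Lambda_kv_k)_k$. Therefore
\begin{align*}
H(V|\Lambda,\Theta,Q_0)=h(T+F|\Lambda,Q_0)-h(F|\Lambda),
\end{align*}
and 4) follows from 3).
\end{proof}

\subsubsection*{Step 3 (Choice of the auxiliary variables)}
Fix $R$ in the outer region and a matrix $\mD$ for which its constraints hold. Let $a,c>0$ with $a+c<1$. We take
\begin{align*}
\bar X=X^\circ+E,\qquad X=\bar X+U,\qquad \bar Y=\mH\bar X+\mH_0S+N_0,\qquad \tilde Y=\bar Y+\mH U.
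\end{align*}
Here $U\sim\mathcal{N}(0,c\mD)$, $N_0\sim\mathcal{N}(0,\mI)$, and $E$ is centered Gaussian with covariance $\mK_E\succeq a\mD$. The variables $(S,X^\circ),E,U,N_0$ are mutually independent. The remaining choices depend on the CSI.

\emph{Causal CSI:} Let $X^\circ$ attain $\Gamma(1-a-c)$, up to an arbitrarily small error that we omit since $\mathcal{C}^c$ is closed. Let $\mK_E=a\mD$ and $F=\mH E+N_0$. Let $Q_0$ be constant and $\Xi=S$.

\emph{Strictly causal CSI:} Let $X^\circ=0$, $a=1/3$, $c\le1/12$ and $\mK_E=\frac13\mD+\frac13\mK_X^*+\frac14\mK_0$. Here $\mK_X^*$ is the input block of $\mK^*$, and $\mK_0$ attains $C_0$. Let $F=N_0$ and $Q_0=\mH E+N_1$, with $N_1\sim\mathcal{N}(0,\Sigma_0)$ independent of everything else. Let $\Xi=(S,E,Q_0)$.

In both cases, apply Lemma \ref{le:quant} with $T=\bar Y-F$, and put $Q=(\Lambda,\Theta,Q_0)$. The power constraints hold, $H(V|Q)$ is finite, and $Q$ is independent of $S$. In the second case $(Q,\bar X)$ is independent of $S$. So Proposition \ref{pr:inner} applies.

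\subsubsection*{Step 4 (Evaluation)}
The pair $(Q,V)$ determines $\bar Y$, and $Y-\bar Y=\mH U+N-N_0$. Hence
\begin{align}
I(U_J;Y|U_{J^c},Q,V)\ge f_{c\mD/2}(J)\ge f_{\mD}(J)-dg_1,\qquad g_1:=\tfrac12\log\tfrac2c.\label{eq:e1}
\end{align}
Next, $\tilde Y$ is a function of $(Q,U,V)$. It satisfies $h(\tilde Y)\ge h(\bar Y)$ and $h(\tilde Y|Y)\le h(N_0-N)=h(N)+d/2$. With Lemma \ref{le:quant}, this gives
\begin{align}
I(Q,U,V;Y)-H(V|Q)\ge I(Q_0;\bar Y)+\tfrac12\log\det\Sigma_F-1.021d.\label{eq:e2}
\end{align}

For the secrecy term, note that $(Q,U,V)$ and $(\tilde Y,U,\Lambda,Q_0)$ determine each other. Therefore
\begin{align*}
I(Q,U,V;Z)=I(\tilde Y;Z)+I(U;Z|\tilde Y)+I(\Lambda;Z|\tilde Y,U)+I(Q_0;Z|\tilde Y,U,\Lambda).
\end{align*}
The pair $(\tilde Y,Z)$ equals $\mC(E+U)$ plus a vector independent of $(E,U)$. So the second term is at most $I(U;\mC(E+U))\le\frac\mu2\log(1+c/a)$. The third is at most $I(\Lambda;F)=\gamma_0d$. Call the fourth $\eta$. Since $(\tilde Y,Z)$ has the same law as $(Y,Z)$,
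\begin{align*}
I(\tilde Y;Y)-I(\tilde Y;Z)=h(Y|Z)-h(\tilde Y|Y)\ge I(X,S;Y|Z)-d/2.
\end{align*}
Using $\mu\le rd$, we obtain
\begin{align}
I(Q,U,V;Y)-I(Q,U,V;Z)\ge I(X,S;Y|Z)-1.021d-\frac{rd}2\log\Big(1+\frac ca\Big)-\eta.\label{eq:e3}
\end{align}
We now find $g_2,g_3$ such that the right sides of \eqref{eq:e2} and \eqref{eq:e3} are at least $R_\Sigma-dg_2$ and $R_\Sigma-dg_3$.

\emph{Causal CSI:} Here $\eta=0$ and $\Sigma_F\succeq a(\mI+\mH\mD\mH^T)$. Conditioning on $(E,U)$ shows that $I(X,S;Y|Z)\ge\Gamma(1-a-c)$. Recall that $R_\Sigma\le\min\{f_{\mD}([K]),\Gamma\}$. By Lemma \ref{le:power} we can take
\begin{align*}
g_2=1.021+\frac12\log\frac1a,\qquad
g_3=1.021+\frac r2\log\Big(1+\frac ca\Big)+\frac\nu2\log\frac1{1-a-c},
\end{align*}
with $\nu=r$ in general and $\nu=1$ for a Gaussian state.

\emph{Strictly causal CSI:} The vector $Q_0-\bar Y$ is Gaussian with covariance $2\Sigma_0$. Hence $\eta\le h(Q_0-\bar Y)-h(N_1)=d/2$. Since $\mK_E\succeq\mK_0/4$,
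\begin{align*}
I(Q_0;\bar Y)\ge h(Q_0)-h(Q_0-\bar Y)\ge C_0-3d/2.
\end{align*}
By the Cauchy--Schwarz inequality, $\mK^*\preceq\operatorname{diag}(\frac43\mK_X^*,4\mK_S)$. Our covariance of $(X,S)$ is thus at least $\mK^*/4$, which gives $I(X,S;Y|Z)\ge\Gamma-d$. As $R_\Sigma\le\min\{C_0,\Gamma\}$, we can take
\begin{align*}
g_2=2.521,\qquad g_3=2.521+\frac r2\log(1+3c).
\end{align*}

\subsubsection*{Step 5 (The gap)}
Let $g\ge\max\{g_1,g_2,g_3\}$. If $R_\Sigma\le dg$, the origin is within $dg$ of $R$. Otherwise we use the fact that $f=f_{c\mD/2}$ is monotone and submodular, with $f(\emptyset)=0$. For such functions, Edmonds' theorem \cite{edmonds} states that
\begin{align*}
\max\{R'_\Sigma:\ 0\le R'\le R,\ R'_J\le f(J)\text{ for all }J\}=\min_J\big(f(J)+R_{J^c}\big).
\end{align*}
By \eqref{eq:e1}, the right side is at least $R_\Sigma-dg_1$. Scale a maximizer down until $R'_\Sigma=R_\Sigma-dg$. Then $R'$ satisfies \eqref{eq:inJ} and \eqref{eq:inS}, so the gap is at most $dg$.

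It remains to choose $a$ and $c$. Put $x=\log r\ge1$ and $y=x/r<0.531$. Then $L=\log(1/y)=x-\log x\ge0.55x-0.24$. The entries below follow by direct evaluation, using $\ln(1+z)\le z$ and $-\ln(1-z)\le z/(1-z)$ where $r$ is not fixed.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Case & $a$ & $c$ & $g_1$ & $g_2\le$ & $g_3\le$ & $g$\\
\midrule
1) & $y/4$ & $y^2/16$ & $L+2.5$ & $L/2+2.03$ & $1.03+0.43x$ & $L+2.5$\\
1), $r=2$ & $1/4$ & $1/16$ & $2.5$ & $2.03$ & $1.89$ & $2.5$\\
2) & $1/3$ & $y/8$ & $L/2+2$ & $1.82$ & $1.39+0.271x$ & $L/2+2$\\
2), $r=2$ & $1/3$ & $1/8$ & $2$ & $1.82$ & $1.93$ & $2$\\
3) & $1/3$ & $y/8$ & $L/2+2$ & $2.53$ & $2.53+0.271x$ & $L/2+3$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $g$ dominates the three preceding entries. This proves Theorem \ref{th:main}.

\section{Proof of Theorem \ref{th:sharp} and Example \ref{ex:ladder}}\label{app:sharp}

It suffices to prove the claims of Example \ref{ex:ladder}. For general $d$, take $d$ independent parallel copies with powers $dP_j$. The outer bound then contains $d$ times the point \eqref{eq:point}. A code of length $n$ is a code of length $nd$ for one copy with noncausal CSI, so the distance is multiplied by $d$. In the Gaussian case $\Sigma_0=\mI$, and hence $\mathcal{O}^{sc}=\mathcal{O}$.

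\subsubsection*{Step 1 (The point lies in $\mathcal{O}$)}
The rates \eqref{eq:point} satisfy $R_J\le\frac12\log P_{\max J}$ for nonempty $J$, and $R_\Sigma=k+\frac12\log\rho^r$. Choose $X_j=-\rho^{j/2}\sigma_j$ for $j<r$, and an independent $X_r\sim\mathcal{N}(0,P_r)$. Since $P_r/(1+\lambda^2P_r)=\rho^r$,
\begin{align*}
\Gamma\ge I(\sigma;Y|Z_r)+\tfrac12\log(1+\rho^r).
\end{align*}
The first term tends to $k$ as $\omega\to\infty$. So $\Gamma\ge R_\Sigma$ for large $\omega$.

\subsubsection*{Step 2 (Noise levels)}
From now on, information is measured in nats. Let $g=(L/2-3)\ln2$ in the Gaussian case and $g=(L-6)\ln2$ in the binary case. We may assume $g>0$, that is, $r>64\log r$. Put $\varepsilon=e^{-2g}<1$.

Suppose that, for arbitrarily large $\rho$, some $R'\le R$ with $R_\Sigma-R'_\Sigma\le g$ is achievable with noncausal CSI. We derive a contradiction. The notation $o(1)$ refers to $n\to\infty$ followed by $\rho\to\infty$, with $r$ fixed. All signals below are sequences of length $n$, written without boldface.

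Let $\tilde X_j=X_j+\rho^{j/2}\sigma_j$ for $j<r$ and $\tilde X_r=X_r$. Put $A_j=\tilde X_1+\dots+\tilde X_j$ and $A=A_r$. Let $B_s$ be a standard Brownian motion in $\mathbb{R}^n$, independent of $(M,X,\sigma,Z)$, with $B_1=N$. Define
\begin{align*}
Y_s=A+B_s\quad(s\ge1),\qquad O_j=(\sigma,M_{>j}).
\end{align*}
For $s'>s$, the vector $Y_{s'}$ is a degraded version of $Y_s$. The receiver's output is a function of $(Y_1,\sigma)$. The messages $M_{\le j}$ are independent of $(O_j,X_{>j})$, so Fano's inequality gives
\begin{align}
\tfrac1nI(M_{\le j};Y_1|O_j,X_{>j})\ge\tfrac12\ln P_j-g-o(1),\qquad j\le r.\label{eq:fano}
\end{align}
For $j<r$, let $\pi_j=\E\|\tilde X_j\|^2/(n\rho^j)\le4$ and $u_j=\pi_j+\varepsilon$. Define three noise levels
\begin{align*}
\alpha_j=\frac{\varepsilon\rho^j}{2e^2},\qquad\beta_j=u_j\rho^j,\qquad t_j=\rho^{j+1/2}.
\end{align*}
For large $\rho$, uniformly over the codes, $1<\alpha_1<\beta_1<t_1<\alpha_2<\dots<t_{r-1}$. The triangle inequality in $L^2$ also gives
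\begin{align}
\tfrac1n\E\|A_j\|^2+j\le\beta_j\quad(j<r),\qquad\tfrac1n\E\|A\|^2\le P_r(1+o(1)).\label{eq:powers}
\end{align}
We will bound, from above and from below, the quantities
\begin{align*}
p_j=\tfrac1nI(Y_{\alpha_j};Z|O_j,Y_{\beta_j}),\qquad q_j=\tfrac1nI(Y_{\alpha_j};X_{>j}|O_j,Y_{\beta_j}),\qquad j<r.
\end{align*}

\subsubsection*{Step 3 (The sums of $p_j$ and $q_j$ are small)}
By \eqref{eq:powers}, $\frac1nI(X;Y_1|\sigma)\le\frac12\ln P_r+o(1)$. Subtracting \eqref{eq:fano} for $j=r$ yields
\begin{align}
\tfrac1nI(X;Y_1|M,\sigma)\le g+o(1).\label{eq:waste}
\end{align}
Secrecy, the bound $H(\sigma)\le nk\ln2$ and \eqref{eq:waste} imply
\begin{align*}
I(M,\sigma,Y_1;Z)\le I(M;Z)+H(\sigma)+I(X;Y_1|M,\sigma)\le n(k\ln2+g+o(1)).
\end{align*}
In the list
\begin{align*}
\sigma,\ (\sigma,Y_{t_{r-1}}),\ (O_{r-1},Y_{\beta_{r-1}}),\ (O_{r-1},Y_{\alpha_{r-1}}),\ \dots,\ (O_1,Y_{\beta_1}),\ (O_1,Y_{\alpha_1}),\ (M,\sigma,Y_1),
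\end{align*}
each entry is a degraded version of the next. Adding the increments of their information about $Z$ gives
\begin{align*}
I(M,\sigma,Y_1;Z)\ge I(\sigma;Z)+I(Y_{t_{r-1}};Z|\sigma)+n\sum_jp_j.
\end{align*}
The linear estimate $\lambda\rho^rZ_r$ of $X_r$ has mean-square error at most $\rho^r$ per symbol. The vector $Y_{t_{r-1}}-X_r$ has power $o(\rho^r)$. Hence $\frac1nh(Y_{t_{r-1}}|Z,\sigma)\le\frac12\ln(2\pi e\rho^r)+o(1)$. On the other hand, \eqref{eq:fano} gives
\begin{align*}
\tfrac1nh(Y_{t_{r-1}}|\sigma)\ge\tfrac1nh(Y_1|\sigma)\ge\tfrac12\ln(2\pi eP_r)-g-o(1).
\end{align*}
So $\frac1nI(Y_{t_{r-1}};Z|\sigma)\ge k\ln2-g-o(1)$, and we conclude that
\begin{align}
\tfrac1nI(\sigma;Z)+\sum_jp_j\le2g+o(1).\label{eq:psum}
\end{align}

For $q_j$, degradedness and the chain rule give
\begin{align*}
nq_j&\le I(Y_{\alpha_j};X_{>j}|O_j,Y_{t_j})\\
&\le I(M_{\le j};X_{>j}|O_j,Y_{t_j})+I(Y_{\alpha_j};X|M,\sigma,Y_{t_j})\\
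&\overset{(a)}{\le} I(M_{\le j};Y_{t_j}|O_j,X_{>j})+\big[I(X;Y_{\alpha_j}|M,\sigma)-I(X;Y_{t_j}|M,\sigma)\big],
\end{align*}
where $(a)$ uses the independence of $M_{\le j}$ and $(O_j,X_{>j})$. The first term is at most $\frac n2\ln(1+\beta_j/t_j)=n\cdot o(1)$. The intervals $[\alpha_j,t_j]$ are disjoint, so the brackets add up to at most $I(X;Y_1|M,\sigma)$. By \eqref{eq:waste},
\begin{align}
\sum_jq_j\le g+o(1).\label{eq:qsum}
\end{align}

\subsubsection*{Step 4 (Each $p_j+q_j$ is large)}
Fix $j<r$. For side information $\Xi\in\{\emptyset,Z,X_{>j}\}$, let
\begin{align*}
m_\Xi(s)=\tfrac1n\E\big\|A-\E[A|Y_s,O_j,\Xi]\big\|^2.
\end{align*}
Write $m=m_\emptyset$, $\delta_1=m-m_Z$ and $\delta_2=m-m_{X_{>j}}$. Let $d\vartheta=ds/(2s^2)$ on $[\alpha_j,\beta_j]$. The I-MMSE identity \cite{gsv} states that
\begin{align}
\tfrac1n\big[I(A;Y_{\alpha_j}|O_j,\Xi)-I(A;Y_{\beta_j}|O_j,\Xi)\big]=\int m_\Xi\,d\vartheta.\label{eq:immse}
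\end{align}
Since $I(A;Y_s|O_j)-I(A;Y_s|O_j,\Xi)=I(\Xi;Y_s|O_j)$, it follows that
\begin{align}
p_j=\int\delta_1\,d\vartheta,\qquad q_j=\int\delta_2\,d\vartheta.\label{eq:pq}
\end{align}

Take $\Xi=X_{>j}$ in \eqref{eq:immse}. Adding independent noise cannot decrease entropy, so by \eqref{eq:fano}
\begin{align*}
\tfrac1nI(A;Y_{\alpha_j}|O_j,X_{>j})\ge\tfrac1nI(A;Y_1|O_j,X_{>j})-\tfrac12\ln\alpha_j\ge\tfrac12\ln(2e^2)-o(1).
\end{align*}
The pair $(O_j,X_{>j})$ determines $A-A_j$, so \eqref{eq:powers} gives $\frac1nI(A;Y_{\beta_j}|O_j,X_{>j})\le\frac12\ln2$. As $m\ge m_{X_{>j}}$,
\begin{align}
\int m\,d\vartheta\ge1-o(1).\label{eq:mass}
\end{align}

We next bound $m$ in terms of $\delta_1$ and $\delta_2$. Let $D=A-\E[A|Y_s,O_j]$. This error is orthogonal to $Y_s$ and to the eavesdropper's noise. Therefore
\begin{align*}
n\,m(s)=\E\langle D,A\rangle=\E\langle D,Z_1+\dots+Z_j\rangle+\E\langle D,A-A_j-Y_s\rangle.
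\end{align*}
For any square-integrable function $\varphi$ of $(Y_s,O_j,\Xi)$,
\begin{align*}
\E\langle D,\varphi\rangle=\E\big\langle\E[A|Y_s,O_j,\Xi]-\E[A|Y_s,O_j],\varphi\big\rangle\le\sqrt{n(m-m_\Xi)\,\E\|\varphi\|^2}.
\end{align*}
The vector $Z_1+\dots+Z_j$ is a function of $Z$ and has power at most $\beta_j$, by \eqref{eq:powers}. The vector $A-A_j-Y_s=-(A_j+B_s)$ is a function of $(Y_s,O_j,X_{>j})$ and has power at most $2\beta_j$ for $s\le\beta_j$. Hence $m\le\sqrt{\beta_j\delta_1}+\sqrt{2\beta_j\delta_2}$, and so $m^2\le3\beta_j(\delta_1+\delta_2)$.

The total mass of $\vartheta$ is at most $1/(2\alpha_j)$. By \eqref{eq:pq}, \eqref{eq:mass} and the Cauchy--Schwarz inequality,
\begin{align*}
1-o(1)\le\frac1{2\alpha_j}\int m^2\,d\vartheta\le\frac{3e^2u_j}{\varepsilon}(p_j+q_j).
\end{align*}
Divide by $u_j$, sum over $j$, and use $\sum_j1/u_j\ge(r-1)^2/\sum_ju_j$. With \eqref{eq:psum} and \eqref{eq:qsum}, this gives
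\begin{align}
\varepsilon(r-1)^2\le9e^2g\sum_ju_j+o(1).\label{eq:final}
\end{align}

\subsubsection*{Step 5 (Contradiction)}
Recall that $r>64\log r\ge64$, and note that $9e^2<66.6$.

In the Gaussian case $\pi_j\le1$, so $u_j\le2$. Also $\varepsilon=(64\log r)/r$ and $g\le0.35\log r$. After division by $r-1$, the left side of \eqref{eq:final} is at least $63\log r$. The right side is at most $47\log r+o(1)$, a contradiction.

In the binary case, we first show that the $\pi_j$ are small. Let $\ell_j=\E\|\E[\sigma_j|Z]\|^2/(2n)$. The signs in $\sigma$ are independent, so Pinsker's inequality and \eqref{eq:psum} give
\begin{align*}
\sum_j\ell_j\le\frac1n\sum_{j,i}I(\sigma_{ji};Z)\le\frac1nI(\sigma;Z)\le2g+o(1).
\end{align*}
The vector $z=\rho^{-j/2}Z_j$ has power $\pi_j+\rho^{-j}$. By the power constraint, $\frac1n\E\|z-\sigma_j\|^2\le1+\rho^{-j}$. Expanding the square yields
\begin{align*}
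\pi_j\le\tfrac2n\E\langle z,\sigma_j\rangle=\tfrac2n\E\langle z,\E[\sigma_j|Z]\rangle\le\sqrt{8\ell_j(\pi_j+\rho^{-j})}.
\end{align*}
This implies $\pi_j\le8\ell_j+\rho^{-j}$. Now $\varepsilon=((64\log r)/r)^2$ and $g\le0.7\log r$, so
\begin{align*}
\sum_ju_j\le16g+r\varepsilon+o(1)\le75.2\log r+o(1).
\end{align*}
The right side of \eqref{eq:final} is thus at most $3506(\log r)^2+o(1)$. The left side is at least $63^2(\log r)^2=3969(\log r)^2$. This contradiction proves Example \ref{ex:ladder} and Theorem \ref{th:sharp}.

\end{document}
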